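# Extreme Points and Basic Feasible Solutions in Infinite Linear Programs without Strictly Positive Support

Claude

*Autonomous unpublished manuscript*

Ghate and Smith showed that an extreme point of a countably infinite linear program is a basic feasible solution if its positive components are bounded away from zero. For bounded variables and absolutely summable rows, we determine exactly which sets of variables can be exempted from this requirement if the conclusion is to hold for all right-hand sides. We then drop the requirement for generic right-hand sides. For each absolutely summable cost vector and every right-hand side outside a meager set, a nonempty bounded optimal set contains a basic feasible solution, and each of its extreme points is a componentwise limit of optimal basic feasible solutions. Neither the exceptional set nor the limit can be removed. We apply the results to network flows and to Markov decision processes with infinitely many side constraints.

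## 1. Introduction

This paper concerns Countably Infinite Linear Programs (CILPs) in standard form: minimize $c\cdot x$ subject to $Ax=b$, $x\ge 0$. Here $x$ is a bounded sequence, while $c$ and the rows of $A$ are absolutely summable.

A feasible point is a Basic Feasible Solution (BFS) if its zero components and the equality constraints together determine it. In finite dimensions the BFSs are exactly the extreme points, and a solvable linear program has an optimal BFS. Both statements fail for CILPs.

**Example 1** (a variant of examples in [7,13]) Consider non-negative variables with
$$p_1+q_1=3,\qquad p_n-p_{n+1}=q_n-q_{n+1}=\frac1{n(n+1)},\quad n=1,2,\dots$$
The feasible region is the segment $p_n=t+1/n$, $q_n=1-t+1/n$, $0\le t\le1$. No feasible point has a zero component, and there is no BFS. Now subtract $2/m$ times the columns of $p_m$ and $q_m$ from the right-hand side, where $m\ge3$. Then $p_m=t-1/m$ and $q_m=1-t-1/m$, and both endpoints of the new segment are BFSs.

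Ghate and Smith [7, Corollary 2.12] proved that an extreme point is a BFS if it has Strictly Positive Support (SPS), meaning that its positive components are bounded away from zero. Later general theory retains this type of hypothesis. The Simplex method of Ghate, Ryan and Smith [6] assumes SPS. Smith and Ryan [14, Theorem 1] extend the characterization to locally convex spaces, assuming among other things that the positive slacks at extreme points are bounded away from zero. The criteria of Anderson and Nash [1] and of Henrion, Kružík and Weis [10] need no such hypothesis, but they test only directions that are feasible both ways, and so do not produce a BFS. More is known for networks [13] and for Markov decision processes with at most finitely many side constraints [8,12].

We go beyond SPS as follows. (i) For each matrix $A$, we find exactly those sets of variables on which SPS can be waived for all $b$ (Theorem 2.2). The empty set gives the result of Ghate and Smith. The set of all variables gives a description of the matrices for which extreme points are always BFSs. (ii) Our main result, Theorem 2.10, shows that the repair in Example 1 is a general phenomenon. Fix any $A$ and $c$. For all $b$ outside a meager subset of the range of $A$ (with its quotient norm), if the optimal set is nonempty and bounded, then the optimal BFSs are dense, componentwise, among the optimal extreme points. In particular an optimal BFS then exists, and a unique optimal solution is a BFS. (iii) We show that non-basic extreme points can persist on an open set of right-hand sides, and that SPS can fail generically on such a set. (iv) The last section gives applications.

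Perturbing the right-hand side to remove degeneracy is an idea of Charnes [2]. Generic properties of programs with finitely many variables and infinitely many constraints, under perturbation of all the data, were studied by Goberna, López and Todorov [9]. Here the feasible region may be infinite-dimensional, and neither $A$ nor $c$ is perturbed.

## 2. Characterization of extreme points without SPS

We study the problem of minimizing $c\cdot x=\sum_jc_jx_j$ over $x\in l_\infty$ subject to
$$Ax=b,\qquad x\ge0. \tag{1}$$
The vector $c$ and every row of $A$ belong to $l_1$. Nothing is assumed about the columns. We write $\|\cdot\|$ for the supremum norm, $e_j$ for the $j$th unit vector, and $N=\{w\in l_\infty:Aw=0\}$. The support of $x$ is $S(x)$, and its complement is $Z(x)$.

Sets of solutions carry the topology of componentwise convergence on $R^\infty$. In this topology, closed balls of $l_\infty$ are compact and elements of $l_1$ act continuously on them. Hence closed balls of $N$ are compact too.

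**Definition 2.1.** [7, Definition 2.5 and Proposition 2.7] A feasible $x$ is a BFS if no nonzero $w\in N$ vanishes on $Z(x)$.

A feasible $x$ is an extreme point exactly when no nonzero $w\in N$ satisfies $|w_j|\le x_j$ for all $j$. Thus every BFS is extreme. Our first theorem says how far SPS can be relaxed in the converse. The infimum of the empty set is $+\infty$.

**Theorem 2.2.** For a set $W$ of indices, the following are equivalent.

(a) For every $b$, every extreme point $x$ of (1) with $\inf\{x_j:j\in S(x)\setminus W\}>0$ is a BFS.

(b) For every nonzero $w\in N$, there is a nonzero $w'\in N$ such that $S(w')\subseteq S(w)$ and $S(w')\cap W$ is finite.

*Proof.* Assume (b), and let $x$ be an extreme point as in (a). Suppose a nonzero $w\in N$ has $S(w)\subseteq S(x)$, and take $w'$ from (b). Then $x$ is bounded away from zero on $S(w')$. So $x\pm\epsilon w'\ge0$ for some $\epsilon>0$, a contradiction.

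Now suppose $w$ violates (b), and put $S=S(w)$. Let $K_{n,m}$ be the compact set of $u\in N$ such that $\|u\|\le1$, $S(u)\subseteq S$,
$$\max_{i\le n}|u_i|\ge 1/n,\qquad\text{and}\qquad |u_j|\le1/m\ \text{ for all } j\in W \text{ with } j>n.$$
For fixed $n$ these sets decrease in $m$. Their intersection is empty, since a point in it could serve as $w'$. We may therefore choose integers $1\le m(1)<m(2)<\cdots$ with $K_{n,m(n)}=\emptyset$.

Set $x_j=1$ on $S\setminus W$, $x_j=1/m(j)$ on $S\cap W$, and $x_j=0$ elsewhere. Let $b=Ax$. Suppose $u\in N$ and $|u_j|\le x_j$ for all $j$. Since $u\notin K_{n,m(n)}$, we have $\max_{i\le n}|u_i|<1/n$ for every $n$, so $u=0$. Thus $x$ is extreme. It is not a BFS, because $w$ vanishes on $Z(x)$. So (a) fails. $\square$

For $W=\emptyset$ condition (b) is automatic, and we recover [7, Corollary 2.12]. When $W$ contains all indices, the theorem says that extreme points and BFSs coincide for all $b$ if and only if every linearly independent set of columns is a basic sequence in the sense of [7]. The construction is related in spirit to the work of Erdős and Straus [4] on passing from finite to infinite linear independence.

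For other matrices, some right-hand sides must be excluded. We measure them as follows.

**Definition 2.3.** The space of right-hand sides is $\mathcal B=\{Az:z\in l_\infty\}$, with norm $\|b\|_{\mathcal B}=\inf\{\|z\|:Az=b\}$.

This is a Banach space isometric to $l_\infty/N$, and it contains every $b$ for which (1) is feasible. If $A$ is a bounded operator from $l_\infty$ onto $l_\infty$, then $\mathcal B=l_\infty$ with an equivalent norm. A set is *meager* if it is a countable union of nowhere dense sets, and *residual* if its complement is meager. By Baire's theorem, a residual subset of an open set in a Banach space is dense in it.

Through Proposition 2.8 we make the temporary assumption
$$\|u\|\le\sup_j(-u_j)\quad\text{for all }u\in N. \tag{2}$$
It is removed in the proof of Theorem 2.10.

Write $b=Az$ and $x=z+u$. Then $u$ ranges over
$$U(z)=\{u\in N:z+u\ge0\}.$$
By (2), $\|u\|\le\|z\|$ on $U(z)$, so $U(z)$ is compact. The data $z$ always carry the *norm* topology. They range over the open convex set
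$$\Omega=\{z\in l_\infty:\ \inf_j(z_j+u_j)>0\text{ for some }u\in N\}.$$
Every $z$ with $U(z)\neq\emptyset$ lies in the closure of $\Omega$. Let $\Phi(z)$ be the set of minimizers of $c\cdot u$ over $U(z)$. For a finite set $F$ of indices, let
$$\Phi_F(z)=\{u\in\Phi(z):F\subseteq Z(z+u)\}.$$
This is a compact, possibly empty, face of $U(z)$.

A *test objective* is a function
$$g(u)=c\cdot u+\sum_{j\in F}u_j+\sum_{j\in J}r_j(L_j-u_j)^+,$$
where $F$ and $J$ are finite, and $r_j\ge0$ and $L_j$ are rational. There are countably many test objectives. The value $v_g(z)=\min_{U(z)}g$ is convex, non-increasing and locally bounded on $\Omega$, hence continuous there. Continuity of the value and compactness give the following fact.

> **(U)** If $z^n\to z$ in $\Omega$ and $u^n\in\Phi_F(z^n)$, then a subsequence of $u^n$ converges to a point of $\Phi_F(z)$.

In particular, $\{z\in\Omega:\Phi_F(z)\subseteq V\}$ is open whenever $V\subseteq R^\infty$ is open.

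Call $z\in\Omega$ *regular* if it has the next two properties.

> **(R1)** If $\Phi_F(z)$ meets an open set $V\subseteq R^\infty$, then so does $\Phi_F(z')$ for all $z'$ near $z$.
>
> **(R2)** If $u$ minimizes a test objective $g$ over $U(z)$, and $w\in N$ vanishes on $Z(z+u)$, then $g(u+w)\ge g(u)$.

Both are tools of a familiar kind. The first comes from Fort's argument on generic continuity [5]. The second is akin to generic differentiability of convex functions on dual spaces [3].

**Lemma 2.4.** The regular points are residual in $\Omega$.

*Proof.* Fix a countable base of $R^\infty$. For finite $F$ and basic $V$, the set $\{z:\Phi_F(z)\cap\overline V\ne\emptyset\}$ is closed in $\Omega$ by (U), so its boundary is nowhere dense. Each point of an open set has a basic neighborhood whose closure lies in that set. Hence (R1) holds at every $z$ outside these countably many boundaries.

For (R2), fix $g$ and write $v=v_g$. Let $h^n$ be the indicator vector of $\{j:j>n\}$, and put
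$$\tau_n(z)=\inf\Big\{\frac{v(z-th^n)-v(z)}t:\ t>0,\ z-th^n\in\Omega\Big\}\ge0.$$
The set $O_m=\{z\in\Omega:\inf_n\tau_n(z)<1/m\}$ is open. To see that it is dense, take $z\in\Omega$ and $\eta>0$. Minimizers for the data $z+\eta h^n$ are bounded, and their cluster points as $n\to\infty$ lie in $U(z)$. Hence $v(z+\eta h^n)\to v(z)$, and
$$\tau_n(z+\eta h^n)\le\big(v(z)-v(z+\eta h^n)\big)/\eta\to0.$$

Let $z\in\bigcap_mO_m$, and let $u,w$ be as in (R2), with $w$ scaled so that $\|w\|\le1$. For each $n$ and all small $t>0$, we have $u+tw\in U(z+th^n)$. By convexity of $v$,
$$g(u+tw)\ge v(z+th^n)\ge g(u)-t\,\tau_n(z).$$
Since $\inf_n\tau_n(z)=0$, the convex function $t\mapsto g(u+tw)$ has a non-negative right derivative at $0$. So $g(u+tw)\ge g(u)$ for all $t\ge0$. Intersecting over all test objectives completes the proof. $\square$

To measure how well a set $Z$ of zero variables determines variable $k$, define
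$$\rho_k(Z)=\max\{|w_k|:\ w\in N,\ \|w\|\le1,\ w_j=0\text{ for }j\in Z\}.$$
A feasible $x$ is a BFS if and only if $\rho_k(Z(x))=0$ for all $k$.

**Lemma 2.5.** (a) If $\rho_k(Z)<\epsilon$, then $\rho_k(T)<\epsilon$ for some finite $T\subseteq Z$. (b) If $x$ is an extreme point and $\eta>0$, then $\rho_k(\{j:x_j<\eta\})=0$ for all $k$.

*Proof.* Part (a) follows from compactness of $\{w\in N:\|w\|\le1,\ |w_k|\ge\epsilon\}$. In (b), every $w$ in the definition of $\rho_k$ satisfies $x\pm\eta w\ge0$, and so is zero. $\square$

Part (b) is the observation behind SPS. Our task is to turn small variables into zero variables, in a way that survives all further small changes of $z$. We first treat variables that vary over the optimal set.

**Lemma 2.6.** Let $z^0$ be regular, $F_0$ finite, $u^0$ an extreme point of $\Phi_{F_0}(z^0)$, and $V$ an open neighborhood of $u^0$. Let $\eta,\epsilon>0$ and $m\ge1$. Then there are a regular $z$ with $\|z-z^0\|<\eta$ and finite sets $F\supseteq F_0$ and $T$ such that

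(a) $\Phi_F(z)$ meets $V$;

(b) all points of $\Phi_F(z)$ agree on $T$;

(c) $\rho_k(T)<\epsilon$ for all $k\le m$.

*Proof.* Decrease $\eta$ so that the open ball $D$ of radius $\eta$ about $z^0$ lies in $\Omega$. Since $\Phi_{F_0}(z^0)$ is a face, $z^0+u^0$ is an extreme point of (1) for $b=Az^0$. Lemma 2.5 gives a finite $T\subseteq\{j:z^0_j+u^0_j<\eta\}$ satisfying (c). Shrink $V$ to a convex open neighborhood of $u^0$ on which $|z^0_j+u_j|<\eta$ for all $j\in T$.

Consider pairs $(z,F)$ such that $z\in D$ is regular, $F_0\subseteq F\subseteq F_0\cup T$, and (a) holds. One such pair is $(z^0,F_0)$. Choose a pair with $|F|$ as large as possible. We show that it satisfies (b).

Suppose $u_j$ is not constant on $\Phi_F(z)$ for some $j\in T$. Then $j\notin F$. By convexity, $u_j$ is not constant on $\Phi_F(z)\cap V$ either. Choose $a<a'$ such that $\Phi_F(z)$ meets both $V\cap\{u_j<a\}$ and $V\cap\{u_j>a'\}$. By (R1), the same holds for all $z'$ in an open ball $D'\subseteq D$ about $z$. So for every $z'\in D'$ and $t\in(a,a')$ there is $u'\in\Phi_F(z')\cap V$ with $u'_j=t$.

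Obtain $z''$ from $z'$ by replacing its $j$th component with $-t$. Then $z''\in D$, because $|z^0_j+t|<\eta$. Also $u'\in U(z'')\subseteq U(z')$, so $u'\in\Phi_{F\cup\{j\}}(z'')\cap V$. As $z'$ and $t$ vary, the points $z''$ fill a nonempty open set. One of them is regular, which contradicts the maximality of $|F|$. $\square$

The remaining difficulty is that a linear function can be constant on the optimal set without being determined by the zero variables. The next lemma is the central step of the proof.

**Lemma 2.7.** Let $z^0$ be regular with $\Phi_F(z^0)\ne\emptyset$, and let $f\in l_1$ be such that $f\cdot u$ is constant on $\Phi_F(z^0)$. For all $\eta,\epsilon>0$, there are a regular $z$ with $\|z-z^0\|<\eta$ and a point $u\in\Phi_F(z)$ such that
$$|f\cdot w|\le\epsilon\|w\|\quad\text{for all }w\in N\text{ vanishing on }Z(z+u).$$

*Proof.* By (R1), we may decrease $\eta$ so that the open ball $D$ of radius $\eta$ about $z^0$ lies in $\Omega$ and $\Phi_F$ is nonempty on $D$. Put $\bar c=c+\sum_{j\in F}e_j$ and $v(z)=\min_{U(z)}\bar c\cdot u$. For $z\in D$, the set of minimizers is exactly $\Phi_F(z)$. Let $\theta=\epsilon\eta/8$.

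*Step 1: replacing $f$ by a non-negative vector.* Let $K=z^0+\Phi_F(z^0)$. Let $\Lambda$ be the convex set of finitely supported $\lambda\ge0$ with $\max_{x\in K}\lambda\cdot x<\theta$. Let $M$ be the linear span of $\bar c$ and the rows of $A$. We claim that $f$ lies in the $l_1$-closure of $\Lambda+M$.

Otherwise, strict separation gives $w\in l_\infty$ annihilating $M$, and a number $\kappa$, with
$$f\cdot w<-\kappa<\lambda\cdot w\quad\text{for all }\lambda\in\Lambda.$$
Thus $w\in N$ and $\bar c\cdot w=0$. Also $\kappa>0$, because $0\in\Lambda$. If $\lambda\ge0$ is finitely supported and $\sigma>\max_K\lambda\cdot x$, then $\theta\lambda/\sigma\in\Lambda$. Letting $\sigma$ decrease to this maximum, we obtain
$$\max_{x\in K}\lambda\cdot(x+\theta w/\kappa)\ge0.$$
Continuous linear functionals on $R^\infty$ are finitely supported. So the compact convex set $K+\theta w/\kappa$ cannot be strictly separated from the non-negative cone, and must meet it. That is, $x+\theta w/\kappa\ge0$ for some $x\in K$. This point is feasible and has the same $\bar c$-cost as $x$, so it lies in $K$. Hence $f\cdot w=0$, a contradiction.

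By the claim, we can fix $\lambda\in\Lambda$ with rational entries such that
$$|(f-\lambda)\cdot w|\le\tfrac\epsilon2\|w\|\quad\text{whenever }w\in N\text{ and }\bar c\cdot w=0. \tag{3}$$
Let $T=S(\lambda)$. For $j\in T$ choose a rational $L_j$ with $\eta/2<z^0_j+L_j<\eta$. Let $O$ be the set of $z\in D$ such that
$$\sum_{j\in T}\lambda_j(z^0_j+u_j)^+<\theta\quad\text{for all }u\in\Phi_F(z). \tag{4}$$
This set contains $z^0$, and it is open by (U).

*Step 2: choosing $z$.* Call $j$ *binding* at $z\in D$ if $v(z+e_j)<v(z)$. This is an open condition on $z$. By monotonicity, it holds as soon as $v(z+te_j)<v(z)$ for some $t\in(0,1]$. If $j$ is binding, then $z_j+u_j=0$ for all $u\in\Phi_F(z)$. Indeed, otherwise a short step from $u$ toward a cheaper point of $U(z+e_j)$ would stay in $U(z)$.

Choose $z\in O$ for which the set $G$ of binding indices in $T$ has the largest cardinality. By openness and Lemma 2.4, we may take $z$ regular. Put $J=T\setminus G$ and
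$$\psi(u)=\sum_{j\in J}\lambda_j(L_j-u_j)^+.$$
For each $n\ge1$, let $u^n$ minimize the test objective $\bar c\cdot u+\psi(u)/n$ over $U(z)$.

*Step 3: some $u^n$ lies in $\Phi_F(z)$.* Suppose instead that $\bar c\cdot u^n>v(z)$ for all $n$. We will find a point of $O$ with more binding indices in $T$.

For given $n$, define $d$ by
$$d_j=\big(z_j+\min(u^n_j,L_j)\big)^+\ \text{ for }j\in J,\qquad d_j=0\ \text{ otherwise}.$$
Then $0\le d_j<2\eta$ and $u^n\in U(z-d)$. If $d_j>0$, then $z_j-d_j\ge-L_j>z^0_j-\eta$. So the segment from $z$ to $z-d$ lies in $D$.

Let $C=2\eta\sum_j\lambda_j$. If $t\in[0,1]$ and $u\in U(z-td)$, then
$$u_j\ge\min(u^n_j,L_j)-(1-t)d_j\quad\text{for }j\in J,$$
and hence $\psi(u)\le\psi(u^n)+(1-t)C$. Since $u\in U(z)$, the choice of $u^n$ gives $\bar c\cdot u\ge\bar c\cdot u^n-(1-t)C/n$. Therefore $v(z-d)=\bar c\cdot u^n>v(z)$, and
$$v(z-d)\le v(z-td)+(1-t)C/n\quad\text{for }0\le t\le1. \tag{5}$$
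By continuity we may fix $t\in(0,1)$ such that $z^n=z-td$ satisfies $v(z^n)>v(z)$.

First, $z^n\in O$ for large $n$. Indeed, each $u\in\Phi_F(z^n)$ lies in $U(z)$, and (5) with $t=0$ gives $\bar c\cdot u\le v(z-d)\le v(z)+C/n$. So any sequence of such points, with $n\to\infty$, has a subsequence converging to a point of $\Phi_F(z)$. There the strict inequality (4) holds.

Second, every $i\in G$ is binding at $z^n$ for large $n$. Let $\gamma_i=v(z)-v(z+e_i)>0$, which does not depend on $n$. We have
$$z^n+(1-t)e_i=t(z-d)+(1-t)(z+e_i).$$
Convexity, the inequality $v(z)\le v(z-d)$, and (5) now give
$$v\big(z^n+(1-t)e_i\big)\le v(z-d)-(1-t)\gamma_i\le v(z^n)+(1-t)(C/n-\gamma_i).$$
The right side is less than $v(z^n)$ once $C/n<\gamma_i$.

Fix $n$ so large that both statements hold. They then hold on a neighborhood of $z^n$. Since $v(z^n+td)<v(z^n)$, convexity gives $v(z^n+sd)<v(z^n)$ for all $s\in(0,t]$. Take $s$ so small that $s\|d\|\le1$ and all points between $z^n$ and $z^n+sd$ in the componentwise order lie in this neighborhood. Move from $z^n$ to $z^n+sd$ by raising the components in $J$ one at a time. Some step strictly lowers $v$. At the start of that step an index of $J$ is binding, and so is every index of $G$. This contradicts the choice of $z$.

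*Step 4: conclusion.* Take $u=u^n\in\Phi_F(z)$. Let $w\in N$ vanish on $Z(z+u)$, with $\|w\|\le1$. Apply (R2) to multiples of $w$. For the objective $\bar c\cdot u$ it gives $\bar c\cdot w=0$. For the objective $\bar c\cdot u+\psi(u)/n$ it then gives $\psi(u+sw)\ge\psi(u)$ for all real $s$.

Let $J'=\{j\in J:u_j\ge L_j\}$ and $\mu=\sum_{j\in J'}\lambda_j$. On $J'$ we have $z^0_j+u_j>\eta/2$, so (4) gives $\mu<2\theta/\eta=\epsilon/4$. For small $|s|$,
$$0\le\psi(u+sw)-\psi(u)\le-s\sum_{j\in J\setminus J'}\lambda_jw_j+|s|\mu.$$
Hence $|\sum_{j\in J\setminus J'}\lambda_jw_j|\le\mu$. Since $w$ vanishes on $G$, we get $|\lambda\cdot w|\le2\mu<\epsilon/2$. By (3), $|f\cdot w|\le\epsilon$. $\square$

The two lemmas combine as follows.

**Proposition 2.8.** Assume (2). For all $z$ in a residual subset of $\Omega$, every neighborhood of every extreme point of $\Phi(z)$ contains a point $u\in\Phi(z)$ such that $z+u$ is a BFS.

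*Proof.* We define two countable families of open subsets of $\Omega$.

- For $V$ in a countable base of $R^\infty$, let $O_V$ consist of those $z$ for which some finite $F$ satisfies $\emptyset\ne\Phi_F(z')\subseteq V$ for all $z'$ near $z$.
- For finite $F_0$ and $k,m\ge1$, let $O_{F_0,k,m}$ consist of those $z$ for which some finite $F\supseteq F_0$ satisfies $\rho_k(F)<1/m$, and $\Phi_F(z')\ne\emptyset$ for all $z'$ near $z$.

*Claim 1. If $z^0$ is regular and $V$ contains an extreme point $u^0$ of $\Phi(z^0)$, then $z^0$ is in the closure of $O_V$.*

Choose $m$ and $\delta>0$ so that $V$ contains all $u$ with $\max_{k\le m}|u_k-u^0_k|<2\delta$. Apply Lemma 2.6 with $F_0=\emptyset$, the neighborhood $\{u:\max_{k\le m}|u_k-u^0_k|<\delta\}$, any $\eta\in(0,1)$, and $\epsilon=\delta/(2\|z^0\|+2)$. Two points of the resulting set $\Phi_F(z)$ differ by a vector $w\in N$ that vanishes on $T$ and has norm at most $2\|z\|$. Thus $|w_k|\le\delta$ for $k\le m$, and $\emptyset\ne\Phi_F(z)\subseteq V$. By (U) and (R1), $z\in O_V$. As $\eta$ is arbitrary, the claim follows.

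*Claim 2. If $z^0$ is regular and $\Phi_{F_0}(z^0)\ne\emptyset$, then $z^0$ is in the closure of $O_{F_0,k,m}$.*

Let $\epsilon=1/(3m)$. The set $\Phi_{F_0}(z^0)$ has an extreme point by the Krein–Milman theorem. So Lemma 2.6 gives a regular $z^1$ arbitrarily near $z^0$ and finite sets $F_1\supseteq F_0$ and $T$, such that $\rho_k(T)<\epsilon$ and the points of the nonempty set $\Phi_{F_1}(z^1)$ agree on $T$.

The functional $w\mapsto w_k$ has norm less than $\epsilon$ on the subspace of $N$ that vanishes on $T$. Extend it from this subspace to $N$ with the same norm. The difference between $w_k$ and the extension vanishes on the subspace, so it is a linear combination of the $w_j$, $j\in T$. We obtain $f$ supported on $T$ with
$$|w_k-f\cdot w|\le\epsilon\|w\|\quad\text{for all }w\in N.$$
The function $f\cdot u$ is constant on $\Phi_{F_1}(z^1)$. Lemma 2.7 therefore gives a regular $z$ arbitrarily near $z^1$ and a point $u\in\Phi_{F_1}(z)$ with $\rho_k(Z(z+u))\le2\epsilon<1/m$. By Lemma 2.5(a), some finite $F$ with $F_1\subseteq F\subseteq Z(z+u)$ has $\rho_k(F)<1/m$. Since $u\in\Phi_F(z)$, (R1) gives $z\in O_{F_0,k,m}$. This proves Claim 2.

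The boundary of an open set is nowhere dense. So the regular points that lie on none of the boundaries of the sets $O_V$ and $O_{F_0,k,m}$ form a residual set. Let $z$ be such a point, and let $V$ be a basic neighborhood of an extreme point of $\Phi(z)$.

By Claim 1, $z\in O_V$, so $\emptyset\ne\Phi_{F^0}(z)\subseteq V$ for some finite $F^0$. Enumerate all pairs $(k,m)$ as $(k_n,m_n)$, $n\ge1$. Applying Claim 2 repeatedly at the same point $z$, we obtain finite sets $F^0\subseteq F^1\subseteq\cdots$ with $\Phi_{F^n}(z)\ne\emptyset$ and $\rho_{k_n}(F^n)<1/m_n$. The nested compact sets $\Phi_{F^n}(z)$ have a common point $u\in V$. Since $Z(z+u)$ contains every $F^n$, we have $\rho_k(Z(z+u))=0$ for all $k$. $\square$

To return from $z$ to $b$ we use the Banach–Mazur theorem [11, Theorem 8.33]. Two players alternately choose nonempty open sets $U_1\supseteq V_1\supseteq U_2\supseteq V_2\supseteq\cdots$ in a topological space. A set $Y$ is meager if and only if the second player has a strategy ensuring that $\bigcap_nV_n$ misses $Y$.

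**Lemma 2.9.** Let $\pi$ be a bounded linear map from a Banach space onto $\mathcal B$, and let $D$ be an open set with $\pi(D)=\mathcal B$. If $D\cap\pi^{-1}(Y)$ is meager, then so is $Y$.

*Proof.* Cover $D\cap\pi^{-1}(Y)$ by closed nowhere dense sets $K_n$, and let $D_0=D$. Given a move $U_n\subseteq\pi(D_{n-1})$, choose an open ball $D_n$ of radius less than $1/n$ whose closure lies in $(D_{n-1}\cap\pi^{-1}(U_n))\setminus K_n$. Answer with $V_n=\pi(D_n)$, which is open by the open mapping theorem. The balls shrink to a point $\zeta\in D\setminus\bigcup_nK_n$. Then $\bigcap_nV_n=\{\pi(\zeta)\}$, which misses $Y$. $\square$

We now drop assumption (2). Let $X^*(b)$ be the set of optimal solutions of (1).

**Theorem 2.10.** Let $c$ and the rows of $A$ belong to $l_1$. There is a meager set $Y\subseteq\mathcal B$ with the following property. If $b\in\mathcal B\setminus Y$ and $X^*(b)$ is nonempty and bounded in $l_\infty$, then every optimal extreme point is a componentwise limit of optimal BFSs.

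*Proof.* Consider the enlarged system
$$Ax=b,\qquad x+y=h,\qquad x,y\ge0,$$
with cost $c\cdot x$. Its null space $\{(u,-u):u\in N\}$ satisfies (2). Data $(z,z')\in l_\infty\times l_\infty$ give the right-hand side $b=Az$, $h=z+z'$. For this system, let $Y'$ be the union of the boundary of $\Omega$ and the exceptional set of Proposition 2.8. This set is meager. For data outside it, every optimal extreme point of the enlarged problem is a limit of optimal BFSs.

For $r=1,2,\dots$, let $Y_r$ be the set of $b$ for which $X^*(b)$ lies in the ball of radius $r$ and has an extreme point that is not a limit of optimal BFSs. Let
$$D_r=\{(z,z'):\inf_j(z_j+z'_j)>r+1\},\qquad \pi(z,z')=Az.$$
Then $D_r$ is open and $\pi(D_r)=\mathcal B$.

Suppose $(z,z')\in D_r$ and $b=Az\in Y_r$. The optimal set of the enlarged problem is $\{(x,h-x):x\in X^*(b)\}$. All components of $h-x$ are positive there, so $(x,h-x)$ is a BFS exactly when $x$ is. The map $x\mapsto(x,h-x)$ is an affine homeomorphism between the two optimal sets, and hence $(z,z')\in Y'$. By Lemma 2.9, $Y_r$ is meager. Take $Y=\bigcup_rY_r$. $\square$

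**Corollary 2.11.** For $b$ as in Theorem 2.10, with $X^*(b)$ nonempty and bounded, an optimal BFS exists and $X^*(b)$ is the closed convex hull of the optimal BFSs. If there are only finitely many optimal extreme points, as when the optimal solution is unique, then all of them are BFSs.

*Proof.* The set $X^*(b)$ is a compact face of the feasible region, so the first statement follows from the Krein–Milman theorem. For the second, the optimal BFSs are a dense subset of the optimal extreme points, and a dense subset of a finite set is the whole set. $\square$

Taking $c=0$ shows that, outside a meager set of right-hand sides, a bounded feasible region is the closed convex hull of its BFSs.

Example 1 shows that an exceptional set is needed. The next example shows that the limit in Theorem 2.10 is needed, and that the theorem does not come from SPS holding generically.

**Example 2** Consider non-negative variables with
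$$t+t'=\gamma_0,\qquad y_{ni}+y'_{ni}=\gamma_{ni},\qquad p_n+\frac1n\sum_{i=1}^ny_{ni}-t=\beta_n,$$
for $n\ge1$ and $1\le i\le n$. The matrix is a bounded operator onto $l_\infty$. Let $D$ be the interior of the set of right-hand sides with all $\gamma$'s in $(3/2,2)$ and all $\beta$'s in $(1/4,1/2)$. For $b\in D$ the feasible region is nonempty and bounded.

*Every $b\in D$ has an extreme point that is not a BFS.* Set $t=1$. For each $n$, take the largest $k\ge0$ with $\sum_{i\le k}\gamma_{ni}<n(1+\beta_n)$, and note that $k<n$. Set $y_{ni}=\gamma_{ni}$ for $i\le k$ and $y_{ni}=0$ otherwise. Then $0<p_n<2/n$. A null vector supported in the support of this solution vanishes on all $y$ and $y'$ variables. It is therefore a multiple of the null vector that equals $1$ on $t$ and on every $p_n$, and $-1$ on $t'$. So the solution is not a BFS, but it is extreme because $p_n\to0$.

*SPS can fail on a residual subset of $D$.* Minimize $t-\sum_{n,i}4^{-n}y_{ni}/i$. Since $\sum_nn4^{-n}<1$, an optimal solution has $t=0$. It is unique: it fills $y_{n1},y_{n2},\dots$ to capacity in this order until their sum is $n\beta_n$. For $0<\epsilon<1$, consider the $b\in D$ such that
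$$0<n\beta_n-\sum_{i<k}\gamma_{ni}<\epsilon\quad\text{for some }n\text{ and some }k\le n.$$
For these $b$ the optimal solution has $0<y_{nk}<\epsilon$. They form an open set. The set is dense in $D$, because for any large $n$ the inequality can be arranged by changing $\beta_n$ by less than $2/n$. Intersecting over $\epsilon=1/2,1/3,\dots$ gives a residual set on which the optimal solution lacks SPS.

Boundedness cannot simply be omitted from Corollary 2.11. Take $c=0$ and the constraints $\frac1n\sum_{i=1}^nx_{ni}=\beta_n$, where $\inf_n\beta_n>0$. An extreme point would have a component equal to $n\beta_n$ for each $n$. So there is no BFS in $l_\infty$ on this open set of right-hand sides.

## 3. Applications

We apply Theorems 2.2 and 2.10 to the two classes of problems considered in [7].

### 3.1. Infinite network flow problems

Consider a directed network with countably many nodes, each of finite degree. Let $A$ be its node-arc incidence matrix and $b$ the vector of net demands. Flows are in $l_\infty$ and arc costs are in $l_1$. Orientation is ignored when we speak of cycles and paths.

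The support of a nonzero circulation has no node of degree one, so it contains a cycle or a doubly infinite path. Conversely, each cycle or doubly infinite path carries a circulation with values $\pm1$, and every circulation supported on it is a multiple of this one. So a feasible flow is a BFS exactly when its positive arcs contain no cycle and no doubly infinite path, as in [7, Lemma 3.1]. Romeijn, Sharma and Smith [13] obtain this structure for extreme flows under a regularity condition that holds for integer data.

**Corollary 3.1.** (a) A set $W$ of arcs has property (a) of Theorem 2.2 if and only if every doubly infinite path contains only finitely many arcs of $W$.

(b) Fix the costs. For all demands outside a meager subset of $\mathcal B$, if the optimal flows form a nonempty bounded set, then this set is the closed convex hull of optimal flows whose positive arcs contain no cycle and no doubly infinite path.

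*Proof.* By the preceding description of circulations, the condition in (a) is equivalent to Theorem 2.2(b). Part (b) is Corollary 2.11. $\square$

### 3.2. Constrained Markov decision processes

Consider a non-stationary Markov decision process with discount factor $\alpha\in(0,1)$, transition probabilities $p_n$, and uniformly bounded costs $c_n(s,a)$. Period $n$ has a set $S_n$ of at most $M$ states, and the number of actions per state is uniformly bounded. Without side constraints, the BFSs of the usual linear program are the deterministic policies [7,8]. Extreme points under finitely many side constraints are characterized in [12]. We allow infinitely many, for instance a budget in every period.

Fix $\gamma\in(\alpha,1)$, and divide the period-$n$ variables and right-hand sides of the linear program in [7, Section 3.2] by $\gamma^n$. The problem is then to minimize $\sum_n\sum_{s\in S_n}\sum_a\gamma^nc_n(s,a)\,y(s,a)$ over bounded $y,\sigma\ge0$ subject to
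$$\sum_ay(s,a)-\frac\alpha\gamma\sum_{s'\in S_{n-1}}\sum_ap_{n-1}(s|s',a)\,y(s',a)=d(s),\quad s\in S_n,\ n\ge1,$$
$$h_i\cdot y+\sigma_i=r_i,\quad i=1,2,\dots$$
Here $S_0=\emptyset$, the $\sigma_i$ are slack variables, and the vectors $h_i$ are assumed to be uniformly bounded in $l_1$.

**Corollary 3.2.** For all $(d,r)$ outside a meager subset of $l_\infty\times l_\infty$, if the problem is feasible, then it has an optimal BFS, and every extreme point of its feasible region is a componentwise limit of BFSs.

*Proof.* The rows are uniformly bounded in $l_1$, so the matrix is a bounded operator on $l_\infty$. Suppose $y$ solves the first group of equations and either is non-negative or uses only one action in each state. Then $m_n=\sum_{s\in S_n}\sum_a|y(s,a)|$ satisfies $m_n\le M\|d\|+(\alpha/\gamma)m_{n-1}$. Hence
$$\|y\|\le\frac{M\|d\|}{1-\alpha/\gamma}.$$
Solving recursively with one action per state, and then solving for $\sigma$, shows that the operator is onto. So $\mathcal B=l_\infty\times l_\infty$ with an equivalent norm. The same estimate shows that every feasible region is bounded, hence compact, so a feasible problem has an optimal solution. Now apply Theorem 2.10 and Corollary 2.11, once with the given costs and once with zero costs. $\square$
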